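# Gaussian Summation Error Bounds: A Simpler Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the error guarantee of Lee and Gray for dual-tree Gaussian summation, including the three $O(D^p)$ truncation bounds on which it rests. The existing proof estimates multi-index remainders term by term and relies on the sharp form of Cramér's inequality for Hermite functions. We use Taylor's theorem in one variable and a single bound on directional derivatives of the Gaussian, which we prove in a few lines by squaring an integral. No theory of Hermite functions is needed. All three truncation bounds also improve by a factor of $\binom{D+p-1}{D-1}^{1/2}$.

## 1 Guaranteed Gaussian Summation

Kernel density estimation and many related methods require the sums
$$G(x_q)=\sum_{r=1}^N w_r\,e^{-\|x_q-x_r\|^2/2h^2}$$
at many *query points* $x_q\in\mathbb R^D$. Here the $x_r$ are *reference points* with weights $w_r>0$, and $h$ is the *bandwidth*. Given a tolerance $\epsilon>0$, an algorithm must return estimates with $|\widetilde G(x_q)-G(x_q)|\le\epsilon G(x_q)$ at every query. Dividing all coordinates by $h$, we take $h=1$ throughout and write $K(x)=e^{-\|x\|^2/2}$.

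**Series methods.** The Fast Gauss Transform (Greengard & Strain, 1991) replaces groups of terms by Hermite and Taylor expansions with $p^D$ coefficients. Its error analysis was corrected in (Baxter & Roussos, 2002) and sharpened in (Wan & Karniadakis, 2006). Truncation by total degree, which leaves $O(D^p)$ coefficients, was applied to a different expansion in (Yang et al., 2003). For that expansion, (Raykar et al., 2005) obtained a Euclidean-norm bound from a one-variable Taylor remainder, an idea we also use.

**Dual-tree error control.** The algorithm of (Lee & Gray, 2006) stores the queries and the references in two trees. It recursively subdivides pairs of nodes until each pair can be settled by one of five methods, three of which are total-degree expansions. The main result of that paper, its Theorem 2, says that a local test on each pair guarantees the global tolerance. The test uses the explicit truncation bounds of its Lemmas 4–6, and nearly all of the work lies in establishing them.

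**The Hermite inequality.** The proofs of those lemmas use, without deriving it, the one-dimensional bound
$$|K^{(n)}(x)|\le\sqrt{n!}\,e^{-x^2/4}.\tag{1}$$
The classical Cramér–Charlier version has an extra factor of about $1.0864$. The constant $1$ comes from an analysis of the extrema of Hermite functions (Szász, 1951; Indritz, 1961). Later accounts such as (Lee et al., 2011) and (Nica & Ortmann, 2025) also take (1) from the literature.

**Gaussian integral formulas.** Hermite polynomials can be written as Gaussian expectations (Withers, 2000; Nica & Ortmann, 2025). This representation was used in (Katsevich & Rigollet, 2023) to estimate Hermite remainders without summing over coordinates. We combine it with two classical devices: a shift of the Fourier integral, and the passage to two independent copies used to evaluate $\int e^{-x^2}dx$.

**This paper.** We prove the guarantee and all three truncation bounds from scratch, for every dimension, order and node size. Section 2 recognizes the three expansions as Taylor polynomials of one function on the unit square. Section 3 bounds the derivatives of that function, Section 4 reads off the errors, and Section 5 adds them up.

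## 2 $O(D^p)$ Expansions on the Unit Square

Fix a query node $Q$, a reference node $R$ of total weight $W_R$, and an order $p\ge1$. Each node has a convex bounding region, such as a box, containing its points and its centroid $x_Q$ or $x_R$. Let $\delta\ge0$ and $\Delta$ be lower and upper bounds on distances between the two regions.[^1]

For $x_q\in Q$ and $x_r\in R$, put $u=x_q-x_Q$, $v=x_R-x_r$ and
$$F(s,t)=K(x_Q-x_R+su+tv).$$
The exact kernel value is $F(1,1)$. For $0\le s,t\le1$, the points $x_Q+su$ and $x_R-tv$ lie in their respective regions, so the argument of $K$ has norm at least $\delta$.

Let $S$ replace a function of $(s,t)$ by its Taylor polynomial of degree less than $p$ in $s$ about $0$, and let $T$ do the same in $t$. Write $\partial_v=v\cdot\nabla$. The multinomial theorem gives $\partial_v^k/k!=\sum_{|\alpha|=k}v^\alpha\partial^\alpha/\alpha!$, so
$$
\begin{aligned}
TF(1,1)&=\sum_{|\alpha|<p}\frac{v^\alpha}{\alpha!}\,\partial^\alpha K(x_q-x_R),\\
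SF(1,1)&=\sum_{|\beta|<p}\frac{u^\beta}{\beta!}\,\partial^\beta K(x_Q-x_r),\\
STF(1,1)&=\sum_{|\alpha|<p}\,\sum_{|\beta|<p}\frac{v^\alpha u^\beta}{\alpha!\,\beta!}\,\partial^{\alpha+\beta}K(x_Q-x_R).
\end{aligned}
$$
Multiplied by $w_r$ and summed over $R$, these are exactly the three series methods of (Lee & Gray, 2006). In order, they are direct Hermite evaluation (**DH**), direct local accumulation (**DL**), and Hermite-to-local translation (**H2L**).[^2]

[^1]: Distances between regions are what the algorithm computes. Distances between data points alone would not suffice for the original bounds either, as one sees from $D=p=1$, $Q=\{0\}$, $R=\{-L,L\}$, $x_R=0$ and large $L$.

[^2]: For a multi-index $\alpha\in\mathbb Z_{\ge0}^D$ we write $|\alpha|=\sum_d\alpha_d$, $\alpha!=\prod_d\alpha_d!$, $v^\alpha=\prod_dv_d^{\alpha_d}$ and $\partial^\alpha=\prod_d\partial_d^{\alpha_d}$. The Hermite functions are defined by $h_\alpha(x)=(-1)^{|\alpha|}\partial^\alpha e^{-\|x\|^2}$, so substituting $\partial^\alpha K(x)=(-1/\sqrt2)^{|\alpha|}h_\alpha(x/\sqrt2)$ gives the customary form of the expansions.

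## 3 Derivatives of the Kernel

The following lemma is the only estimate on the Gaussian that we need.

**Lemma 1.** *For $n\ge1$ and any $x,v_1,\dots,v_n\in\mathbb R^D$,*
$$|\partial_{v_1}\cdots\partial_{v_n}K(x)|\le\sqrt{n!}\;e^{-\|x\|^2/4}\,\|v_1\|\cdots\|v_n\|.$$

*Proof.* We may assume that the $v_j$ are unit vectors. Put $y=x/2$ and $c=\|y\|^2$. If $\xi$ is a standard normal vector, then $K(z)=\mathbb E\,e^{i\xi\cdot z}$. Expanding the square in the exponent,
$$K(x+z)=e^{-3c/2-y\cdot z}K(y+z)=e^{-3c/2}\,\mathbb E\big[e^{i\xi\cdot y}e^{(i\xi-y)\cdot z}\big].$$
Since $\xi$ has finite moments of all orders, we may differentiate under the expectation at $z=0$. Each $\partial_{v_j}$ brings down a factor $(i\xi-y)\cdot v_j$, of modulus at most $\sqrt{c+(\xi\cdot v_j)^2}$. Each $\xi\cdot v_j$ is distributed as a standard normal variable $Z$, so Hölder's inequality gives
$$|\partial_{v_1}\cdots\partial_{v_n}K(x)|\le e^{-3c/2}\mu,\qquad\text{where }\mu=\mathbb E\big[(c+Z^2)^{n/2}\big].$$
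Let $Z'$ be an independent copy of $Z$. By polar coordinates, $(Z^2+Z'^2)/2$ has density $e^{-\tau}$ on $[0,\infty)$. The AM–GM inequality therefore gives
$$\mu^2=\mathbb E\big[(c+Z^2)^{n/2}(c+Z'^2)^{n/2}\big]\le\int_0^\infty(c+\tau)^ne^{-\tau}d\tau=e^c\int_c^\infty\tau^ne^{-\tau}d\tau\le e^c\,n!.$$
Hence $e^{-3c/2}\mu\le\sqrt{n!}\,e^{-c}$, and $c=\|x\|^2/4$. □

The case $D=1$ is (1). Conversely, the lemma could be deduced from (1) by rotation invariance and Banach's theorem on symmetric multilinear forms (Banach, 1938). Our contribution is the direct proof, which we have not seen elsewhere.

## 4 Error Bounds for the Three Expansions

Let $\gamma=e^{-\delta^2/4}$, and let $a=\max_{x_q\in Q}\|x_q-x_Q\|$ and $b=\max_{x_r\in R}\|x_r-x_R\|$ be the Euclidean radii of the nodes. The next lemma treats all three expansions at once, with bounds that do not involve the dimension.

**Lemma 2.** *At every $x_q\in Q$, the absolute errors of DH, DL and H2L are at most, respectively,*
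$$W_R\gamma\frac{b^p}{\sqrt{p!}},\qquad W_R\gamma\frac{a^p}{\sqrt{p!}},\qquad W_R\gamma\left(\frac{a^p}{\sqrt{p!}}+\frac{b^p}{\sqrt{p!}}\sum_{k<p}\binom{k+p}{k}^{1/2}\frac{a^k}{\sqrt{k!}}\right).$$

*Proof.* It suffices to treat one reference point of unit weight. Taylor's theorem in $t$ and Lemma 1 give, for $k\ge0$ and $0\le s\le1$,
$$|\partial_s^k(F-TF)(s,1)|\le\frac1{p!}\max_{0\le t\le1}|\partial_s^k\partial_t^pF(s,t)|\le\gamma\,\frac{\sqrt{(k+p)!}}{p!}\,a^kb^p.\tag{2}$$
The case $k=0$, $s=1$ is the DH bound. Exchanging the roles of $s$ and $t$ gives the DL bound. For H2L, evaluate
$$F-STF=(F-SF)+S(F-TF)$$
at $(1,1)$. The first term is the DL error. The second is $\sum_{k<p}\partial_s^k(F-TF)(0,1)/k!$, to which (2) applies. □

The original bounds are stated in terms of $r_Q=\max_{x_q\in Q}\|x_q-x_Q\|_\infty$ and $r_R=\max_{x_r\in R}\|x_r-x_R\|_\infty$, so it remains to change norms. Let $n_k=\binom{D+k-1}{D-1}$ be the number of multi-indices with $|\alpha|=k$, and let $m_k\ge1$ be the least value of $\alpha!$ among them. Moving a unit from one entry to another that is smaller by at least two decreases $\alpha!$. Hence
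$$m_p=(\lfloor p/D\rfloor!)^{D-p'}(\lceil p/D\rceil!)^{p'},\qquad p'=p\bmod D.$$
With $C=W_R\gamma\,n_p/\sqrt{m_p}$, the bounds in Lemmas 4–6 of (Lee & Gray, 2006) are
$$E_{DH}=Cr_R^p,\qquad E_{DL}=Cr_Q^p,$$
$$E_{H2L}=C\left(r_Q^p+(\sqrt2r_R)^p\binom{D+p-1}{D}\max(1,\sqrt2r_Q)^{p-1}\right).$$

**Lemma 3.** *For $A\in\{DH,DL,H2L\}$, the absolute error of $A$ at every $x_q\in Q$ is at most $E_A/\sqrt{n_p}$, and in particular at most $E_A$.*

*Proof.* We have $a\le\sqrt D\,r_Q$ and $b\le\sqrt D\,r_R$. By the multinomial theorem, $D^k/k!=\sum_{|\alpha|=k}1/\alpha!\le n_k/m_k$. Therefore
$$\frac{a^k}{\sqrt{k!}}\le\sqrt{\frac{n_k}{m_k}}\,r_Q^k,\qquad\frac{b^k}{\sqrt{k!}}\le\sqrt{\frac{n_k}{m_k}}\,r_R^k.\tag{3}$$
Since $\binom{k+p}{k}\le2^{k+p}$ and $\sum_{k<p}n_k=\binom{D+p-1}{D}$, the sum in Lemma 2 is at most
$$2^{p/2}\sum_{k<p}n_k(\sqrt2r_Q)^k\le2^{p/2}\binom{D+p-1}{D}\max(1,\sqrt2r_Q)^{p-1}.$$
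Substitute this, and (3) with $k=p$, into Lemma 2. □

## 5 The Error Guarantee Rule

Two methods remain. Exhaustive summation (**EX**) has error $E_{EX}=0$. The finite-difference method (**FD**) replaces each kernel value by the midpoint of the interval $[e^{-\Delta^2/2},e^{-\delta^2/2}]$ containing it. Its error is therefore at most $E_{FD}=W_R(e^{-\delta^2/2}-e^{-\Delta^2/2})/2$.

Let $W=\sum_rw_r$. Let $G_Q^{min}\ge0$ be any lower bound on $G(x_q)$ that is valid for all $x_q\in Q$. It may change as the computation proceeds. We can now prove Theorem 2 of (Lee & Gray, 2006).

**Theorem 1.** *Suppose that the recursion settles a pair $(Q,R)$ by a method $A\in\{EX,FD,DH,DL,H2L\}$, of any order, only when*
$$E_A\le\frac{\epsilon W_R}{W}\,G_Q^{min}.$$
*Then $|\widetilde G(x_q)-G(x_q)|\le\epsilon G(x_q)$ at every query point. The same holds if $E_{DH}$, $E_{DL}$ and $E_{H2L}$ are replaced by the smaller bounds of Lemma 2.*

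*Proof.* Fix $x_q$. Each subdivision splits $Q\times R$ into disjoint products. So the settled pairs $(Q_i,R_i)$ with $x_q\in Q_i$ have reference nodes that partition the reference set. By the error bounds proved above, pair $i$ contributes an error of at most $\epsilon W_{R_i}G(x_q)/W$. These quantities sum to $\epsilon G(x_q)$. □

The same sum justifies the variant in (Lee & Gray, 2006) that saves unused tolerance. Give each query node a balance $W_T$, initially zero. Allow a pair to be settled at a charge $\omega$ whenever
$$0\le\omega\le W_R+W_T\qquad\text{and}\qquad E_A\le\epsilon\,\omega\,G_Q^{min}/W,$$
and then add $W_R-\omega$ to the balance of $Q$. Balances stay nonnegative. The final balances of the nodes containing $x_q$ sum to $W-\sum_i\omega_i$, so $\sum_i\omega_i\le W$. The total error at $x_q$ is again at most $\epsilon G(x_q)$.

## 6 Comparison and Conclusions

Several elementary steps are kept from (Lee & Gray, 2006): the division of the H2L error into two parts, the counting estimates behind the stated constants, and the summation in Section 5. The simplification lies in the analysis, in two places.

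First, the remainder estimates contain no multi-indices. The multivariate Lagrange remainder and the chain of inequalities for double multi-index sums are replaced by the single line (2). Multi-indices appear only to identify the expansions and to recover the original constants. An implementation that tests the bounds of Lemma 2 needs only Lemmas 1 and 2.

Second, the proof no longer depends on the Szász–Indritz theorem. Its content cannot be avoided. Take $D=1$, one reference point at the origin, and two queries $x\pm\eta$ with centroid $x$. Dividing the inequality "DL error $\le E_{DL}$" by $\eta^p$ and letting $\eta\to0$ yields (1) with $n=p$. Any proof of the truncation bounds thus proves (1), and Lemma 1 does so with one Gaussian integral, Hölder's inequality and AM–GM.

The resulting bounds are also tighter. For $D=5$ and $p=4$, the largest order used in that dimension in the original experiments, Lemma 3 gains a factor of $\sqrt{70}\approx8.4$. We have not measured the effect on running time.
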